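# Bounded Membership Leakage for Every VC Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership inference attacks reveal which records were used to train a model. For a general class of VC dimension $d$, the known bounds on the advantage of the best attack contain a logarithmic factor, so the number of exposed records grows as the learner becomes more accurate. We show that this growth is unnecessary. For every $\eta>0$, every VC class has a learner with error $O_{d,\eta}(n^{\eta-1})$ on $n$ realizable examples against which no attack has advantage above $O_{d,\eta}(1/n)$. The order $1/n$ is optimal. We then consider learners that fit their training set exactly. For every VC class we make both the error and the advantage at most $(\log\log n)^{2+o(1)}/n$. For every class definable in an o-minimal structure, including neural networks of fixed architecture, we make both $O(1/n)$ by constructing a stable compression scheme of bounded size.

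**Keywords:** Membership inference, VC dimension, sample compression, stability.

## 1. Introduction

A trained model may reveal which records it was trained on [1, 2]. The *advantage* of a membership inference attack is its true positive rate minus its false positive rate. With $n$ training records, $n$ times the advantage is the expected number of members flagged beyond those flagged by chance. We call the largest possible value of this number the *leakage* of the learner.

Some leakage is unavoidable. The best advantage is at least the generalization gap [3, 4], and classes as simple as thresholds have no differentially private learner [5]. It is therefore natural to ask how much leakage binary classification requires.

Voitovych et al. [6] showed that a class of VC dimension $d$ can be learned so that an attack with a small false positive rate traces only $O(d\log^2 n)$ examples. They removed the logarithms for thresholds. Boosting by resampling [7] gives leakage $O(d\log n)$, which is the best general bound we know. A bound independent of $n$ follows whenever the class has a *stable* compression scheme of bounded size [8, 9]. To our knowledge, it is open whether every VC class has one, and the following question has been open as well.

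> Can every VC class be learned with leakage that stays bounded as the sample grows and the error tends to zero?

We answer this question positively.

### 1.1. Summary of Contributions

Throughout, $d^*$ denotes the dual VC dimension, which satisfies $d^*<2^{d+1}$ [10].

**1.** *Bounded leakage for every VC class.* Any compression scheme of size $k$, stable or not, yields a learner with advantage $O(k/(\eta n))$ and realizable error $O(kn^{\eta-1}/\eta)$ (Theorem 1). This applies to every VC class with $k=O(dd^*)$.

**2.** *A matching lower bound.* Some class with VC dimension $d$ and compression size $d$ forces advantage $d(1-2\varepsilon)/n$ on every learner with error $\varepsilon$ (Theorem 2). For fixed $\eta$, the advantage in Theorem 1 is thus optimal in both $n$ and $k$.

**3.** *Consistent learners for every VC class.* The factor $n^\eta$ in the error can be traded for a factor $(\log\log n)^{2+o(1)}$ in both the error and the advantage (Theorem 3).

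**4.** *Stable compression for definable classes.* Every class definable in an o-minimal structure has a deterministic stable compression scheme of bounded size. Its error and advantage are both $O(1/n)$ (Theorem 4).

All upper bounds hold even if the attacker knows the population and the other $n-1$ training records. We do not obtain error and advantage simultaneously $O(1/n)$ for *every* VC class, and we do not close the gap between $d$ and $dd^*$. We make no claims about running time.

### 1.2. Related Work

**Generalization and Membership Inference:** Yeom et al. [3] and Del Grosso et al. [4] bound the attacker's success from below by the generalization gap. They also show that a particular learner can generalize well and still leak. We optimize over learners. In stochastic convex optimization, sample-efficient learners can be forced to expose a constant fraction of their data [6, 11].

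**Sample Compression:** Compression schemes originate with Littlestone and Warmuth [12]. Schemes of bounded size exist for o-minimal classes [13] and for all VC classes [14], but those constructions give no stability guarantee. Compression alone limits the advantage only to about $\sqrt{k\log n/n}$ [15], because the choice of the retained examples carries information about all the others.

**Information Measures:** A related line of work seeks VC learners with small conditional mutual information [16, 17]. A bound $K$ on that quantity gives advantage $O(\sqrt{K/n})$. Even a constant bound does not give the rate $1/n$ (see Section 4.1).

**Stability and Selection:** We control leakage through total variation stability under deletion, as in [18, 19]. Our selection rule is the exponential mechanism [20] applied to the logarithm of an error count. It is a form of the power mechanism of Epasto et al. [21].

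**Covering and Piercing:** Theorem 3 uses the combination of minimax duality and $\varepsilon$-nets found in [14, 22]. It also uses committees that predict only when unanimous, as in reliable learning [23]. Theorem 4 adapts the Gyárfás–Lehel argument for piercing unions of intervals [24], and it aggregates classifiers by separating oppositely labeled pairs, as in [25].

## 2. Preliminaries

We write $\mathrm{TV}$ for total variation distance and $\log$ for the base-two logarithm. Subscripts in $O_d(\cdot)$ show what the constant may depend on. When taking expectations over samples we assume the usual measurability, which is automatic for countably supported populations.

### 2.1. Learning and Compression

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$ and dual VC dimension at most $d^*$, where $d,d^*\ge1$. A sample is a sequence $z$ of examples $z_i=(x_i,y_i)$, and $z_{-i}$ omits the $i$-th one. A sample or population is *realizable* if some member of $\mathcal H$ has zero error on it. For a population $P$, put
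$$\mathrm{err}_P(h)=P\{h(x)\ne y\},\qquad \mathrm{opt}_P=\inf_{h\in\mathcal H}\mathrm{err}_P(h).$$

A learner for sample size $n$ assigns to each sample $z$ of length at most $n$ a distribution $\mathcal A(z)$ over classifiers, which need not belong to $\mathcal H$. It is *consistent* if it makes no training errors on realizable samples.

**Definition 1 (Compression scheme).** A scheme of size $k\ge1$ is a map $\rho$ from pairs (a sequence of at most $k$ examples, a string of $k$ bits) to classifiers. Every realizable sample must be classified correctly by $\rho$ applied to some pair whose examples come from that sample. Their order is free and repetitions are allowed.

Fix a rule $\mathrm{ERM}$ that maps each finite realizable set of examples to a member of $\mathcal H$ fitting it. Moran and Yehudayoff [14] prove that every realizable sample is fitted by a majority vote of $O(d^*)$ hypotheses, each returned by $\mathrm{ERM}$ on $O(d)$ of its examples. In our convention this is a scheme of size $O(dd^*)$.

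### 2.2. Attack Model

**Definition 2 (Membership advantage).** Let $Z\sim P^n$ and $h\sim\mathcal A(Z)$. Independently, let $J$ be uniform on $[n]$ and $Z'\sim P$. Define
$$\mathrm{Adv}(\mathcal A,P)=\mathrm{TV}\big(\mathrm{Law}(h,Z_J),\,\mathrm{Law}(h,Z')\big).$$

This is the largest advantage of any attack that sees the whole classifier. With equal priors, the Bayesian attacker succeeds with probability $(1+\mathrm{Adv})/2$ [4, Proposition 1].

**Definition 3 (Total sensitivity).** For a sample $z$ of length $n$,
$$\mathrm{Sens}(\mathcal A,z)=\sum_{i=1}^n\mathrm{TV}\big(\mathcal A(z),\mathcal A(z_{-i})\big).$$

The following facts are standard. The second is the relation between generalization and membership inference from [3, 4].

**Proposition 1.** *Let $e(h)$ be the number of training errors of $h$. Then*
$$\mathrm{Adv}(\mathcal A,P)\le\frac2n\,\mathbb E\,\mathrm{Sens}(\mathcal A,Z),\qquad 
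\mathbb E\,\mathrm{err}_P(h)\le\frac{\mathbb E\,e(h)}n+\mathrm{Adv}(\mathcal A,P).$$

*Proof.* Let $\tilde Z$ be $Z$ with $Z_J$ replaced by $Z'$. Training on $\tilde Z$ and presenting $Z_J$ produces the law of $(h,Z')$. By convexity,
$$\mathrm{Adv}(\mathcal A,P)\le\mathbb E\,\mathrm{TV}(\mathcal A(Z),\mathcal A(\tilde Z)).$$
This remains true if the attacker also receives $Z_{-J}$. The triangle inequality through $\mathcal A(Z_{-J})$ gives the first claim. For the second, consider the attack that declares membership when $h$ classifies the target correctly. ∎

## 3. Main Results

### 3.1. Compression Implies Bounded Leakage

We first bound the sensitivity of sampling from weights that change little under deletion.

**Lemma 1.** *Let $I$ be a finite index set and $\Omega$ a finite set of outcomes, each using at most $K$ indices. Let $\Omega_i\neq\emptyset$ consist of the outcomes not using $i$. Let $\nu$ and $\nu_i$ be proportional to positive weights $W$ on $\Omega$ and $W_i$ on $\Omega_i$. Suppose there are functions $a_i:\Omega\to[0,2]$ such that*
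$$\left|\ln\frac{W_i(\omega)}{W(\omega)}\right|\le a_i(\omega)\quad(\omega\in\Omega_i),\qquad \sum_{i\in I} a_i(\omega)\le L\quad(\omega\in\Omega).$$
*Then $\sum_{i\in I}\mathrm{TV}(\nu,\nu_i)\le K+5L$.*

*Proof.* Since $e^a\le1+4a$ on $[0,2]$, the total weight of $W_i$ is at most $1+4\mathbb E_\nu a_i$ times that of $W$. Hence, on $\Omega_i$,
$$\frac{\nu_i}{\nu}\ge\frac{e^{-a_i}}{1+4\mathbb E_\nu a_i}\ge1-a_i-4\mathbb E_\nu a_i .$$
It follows that
$$\mathrm{TV}(\nu,\nu_i)=\mathbb E_\nu(1-\nu_i/\nu)_+\le\nu\{\omega\text{ uses }i\}+5\mathbb E_\nu a_i.$$
Now sum over $i$. ∎

We will give an outcome with $e$ training errors the weight $(q+e)^{-q}$, where $q\ge1$. Deleting a correctly classified example leaves this weight unchanged. Deleting one of the $e$ errors changes its logarithm by at most $q/(q+e-1)$. Thus we may take
$$a_i\le1,\qquad\sum_i a_i\le q.\tag{1}$$
The second bound does not depend on $e$. The next lemma shows that such weights still favor accurate outcomes.

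**Lemma 2.** *Let $\mu$ be a finite measure on a finite set $\Omega$, and let $e:\Omega\to[0,\infty)$, $\theta>0$ and $q\ge1$. If $\nu\propto\mu\cdot(\theta+e)^{-q}$ and $\mu\{e\le e_0\}>0$, then*
$$\theta+\mathbb E_\nu e\le(\theta+e_0)\left(\frac{\mu(\Omega)}{\mu\{e\le e_0\}}\right)^{1/q}.$$

*Proof.* We have $\mathbb E_\nu(\theta+e)^q=\mu(\Omega)\big/\int(\theta+e)^{-q}d\mu$. Restrict the integral to $\{e\le e_0\}$ and apply Jensen's inequality. ∎

**Theorem 1 (Bounded leakage).** *Suppose $\mathcal H$ has a compression scheme of size $k$, and let $0<\eta\le1$. There is a learner with $\mathrm{Sens}(\mathcal A,z)\le6k/\eta$ on every sample. For every $n$ and every population $P$, it satisfies*
$$\mathrm{Adv}(\mathcal A,P)\le\frac{12k}{\eta n},\qquad
\mathbb E\,\mathrm{err}_P(h)\le(2n+2)^\eta\left(\mathrm{opt}_P+\frac{13k}{\eta n}\right).$$
*In particular, this holds for every VC class with $k=O(dd^*)$.*

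*Proof.* Let $\Omega$ consist of all pairs formed by a sequence of at most $k$ sample indices and a string of $k$ bits. Then $|\Omega|\le(2n+2)^k$. Let $e(\omega)$ count the training errors of the classifier reconstructed from $\omega$. With $q=k/\eta$, the learner draws $\omega$ with probability proportional to $(q+e(\omega))^{-q}$ and returns that classifier.

Lemma 1 and (1) give $\mathrm{Sens}\le k+5q\le6q$. By Proposition 1, $\mathrm{Adv}\le12q/n$.

Let $e^*$ be the least number of training errors of a member of $\mathcal H$. Compressing the examples on which such a member is correct gives an outcome with at most $e^*$ errors. Lemma 2, with counting measure, yields
$$\mathbb E_\nu e\le(q+e^*)(2n+2)^\eta.$$
Since $\mathbb E\,e^*\le n\,\mathrm{opt}_P$, the error bound follows from Proposition 1. ∎

### 3.2. The Rate $1/n$ Cannot Be Improved

Let $\mathcal T_d$ be the class on $[d]\times\mathbb N$ consisting of the functions $(a,u)\mapsto\mathbf 1[u\ge\theta_a]$. It has VC dimension $d$. Keeping the smallest positive example in each component is a compression scheme of size $d$. The proof below uses the Ramsey method of [5].

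**Theorem 2 (Lower bound).** *Fix $n$. If a learner has expected error at most $\varepsilon<1/2$ on every population realizable by $\mathcal T_d$, then over these populations*
$$\sup_P\mathrm{Adv}(\mathcal A,P)\ge\frac{d(1-2\varepsilon)}n.$$

*Proof.* Take a large even $m$, and set $s=4m^6$ and $\gamma=1/s$. All $o(1)$ terms refer to $m\to\infty$ with $n$ and $d$ fixed.

Consider the quantities $\mathbb E_{h\sim\mathcal A(z)}[h(x)h(x')]$ for samples $z$ of length $n$, allowing $x=x'$. Round them to a grid of width $\gamma$ and apply Ramsey's theorem to subsets of $\mathbb N$ of each size up to $n+2$. We obtain an infinite set of second coordinates on which these quantities are determined, up to $\gamma$, by the labels, the first coordinates, and the order type of the second coordinates.

Within this set, using disjoint ranges for different $a\in[d]$, choose blocks and points
$$B_{a,0}<u_{a,1}<B_{a,1}<\dots<u_{a,m}<B_{a,m},\qquad|B_{a,j}|=s.$$
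Let $P$ be uniform on the $dm$ points $(a,u_{a,j})$, with labels $y_j=\mathbf 1[j>m/2]$. Let $F_{a,j}$ be the average of $h(a,\cdot)$ on $B_{a,j}$. The attack flags $(a,u_{a,j})$ when $|F_{a,j-1}-F_{a,j}|>m^{-2}$.

Fix a sample not containing this point. Then the point and its two adjacent blocks lie in one gap between sample coordinates. Homogeneity gives
$$|\mathbb E\,h(a,u_{a,j})-\mathbb E F_{a,j}|\le\gamma,\qquad
\mathbb E(F_{a,j-1}-F_{a,j})^2\le\frac2s+2\gamma=m^{-6}.\tag2$$
So the point is flagged with probability at most $m^{-2}$. Consequently the false positive rate is at most $n/(dm)+m^{-2}=o(1)$. The expected number of flagged points outside the sample is at most $d/m=o(1)$.

Let $C_a$ be the event that no point of component $a$ is flagged. On $C_a$, the averages $F_{a,j}$ differ by at most $1/m$, so
$$\frac1m\sum_{j=1}^m|F_{a,j}-y_j|\ge\frac12-\frac1{2m}.$$
Each point belongs to the sample with probability $o(1)$. By the first bound in (2), the expected error on component $a$ is therefore at least $\Pr(C_a)/2-o(1)$.

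Hence the expected number of flagged points is at least
$$\sum_a(1-\Pr(C_a))\ge d(1-2\varepsilon)-o(1).$$
All but $o(1)$ of this expectation comes from members. The true positive rate is thus at least $d(1-2\varepsilon)/n-o(1)$. ∎

### 3.3. Consistent Learners for Every VC Class

Removing the factor $n^\eta$ from Theorem 1 by taking $\eta=1/\log n$ would restore logarithmic leakage. A more careful construction costs much less.

**Theorem 3 (Consistent learners).** *Let $n\ge16$ and $\lambda=\lceil\log\log n\rceil$. Every class of VC dimension at most $d$ has a consistent learner such that*
$$\mathrm{Sens}(\mathcal A,z)=O_d(\lambda^2\log^3\lambda)$$
*on every realizable sample of length $n$. On realizable populations, its expected error and its advantage are both $O_d(\lambda^2\log^3\lambda/n)$.*

The proof is in Appendix A. The learner repeatedly repairs its current error set $E$. A repair must be accurate on the whole sample, so it is described by examples from the whole sample. Counting all such descriptions would again put a power of $n$ into Lemma 2. We instead normalize the distribution of repairs separately for each small subset of $E$. The total mass is then polynomial in $|E|$, and each round shrinks $|E|$ polynomially.

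### 3.4. Optimal Rates for Definable Classes

Call $\mathcal H=\{h_w:w\in\mathcal W\subseteq\mathbb R^D\}$ *definable* if $\mathcal W$, the domain $\mathcal X\subseteq\mathbb R^p$ and the relation $h_w(x)=1$ are definable in an o-minimal expansion of the real field. We use one standard property [26, Chapter 3]: the members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals. Points count as intervals.

A deterministic compression scheme is *stable* if deleting examples that it did not retain leaves its selection unchanged [8].

**Theorem 4 (Definable classes).** *Every definable class has a stable compression scheme of size $K_{\mathcal H}<\infty$. The resulting consistent learner has expected error and advantage at most $2K_{\mathcal H}/n$ on every realizable population.*

The proof is in Appendix B. Both rates are optimal in $n$ for consistent learners whenever the VC dimension is at least two. Indeed, the minimax error is then $\Omega(1/n)$ [27], and by Proposition 1 the advantage is at least the error.

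## 4. Examples

### 4.1. One Bit Can Cause Unbounded Leakage

Let $n$ be odd and fix a set of probability $1/2$. Suppose a classifier reveals one bit saying whether most of the sample lies in this set. Declare a target to be a member when it lies on the majority side. This attack has advantage
$$\frac{\mathbb E|\mathrm{Bin}(n,1/2)-n/2|}{n}=\Theta(n^{-1/2}).$$
Bounded compression size and bounded mutual information are therefore each compatible with leakage of order $\sqrt n$.

### 4.2. Finite Domains

For finite $\mathcal H$ and $n\ge2$, run the learner of Theorem 1 with $\Omega=\mathcal H$ and
$$q=\max\left\{1,\frac{\log|\mathcal H|}{\eta\log n}\right\}.$$
No outcome uses a sample index, so the advantage is at most $10q/n$. The realizable error is $O(qn^{\eta-1})$. If $|\mathcal X|\le n^{O(1)}$, Sauer's lemma gives $q=O(d/\eta)$, and the dual dimension disappears.

### 4.3. Neural Networks

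Semialgebraic sets and the real exponential function are definable in one o-minimal structure [28]. Theorem 4 therefore covers classifiers computed by a fixed architecture with ReLU, sigmoid or softmax units and unrestricted real weights. It also covers fixed Boolean combinations of halfspaces or polynomial threshold functions.

## 5. Summary and Concluding Remarks

Every VC class can be learned to arbitrary accuracy in the realizable setting while exposing only a bounded number of training records in expectation. For fixed VC dimension, the optimal worst-case membership advantage has order exactly $1/n$.

Two quantitative questions remain. The first is whether bounded leakage and error $O(1/n)$ can always be attained together. We proved this for definable classes and came within a factor $(\log\log n)^{2+o(1)}$ in general. The second is whether leakage $O(d)$ always suffices. By Theorem 1, this would follow from compression schemes of size $O(d)$.

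## Appendix A. Proof of Theorem 3

Fix a realizable sample with index set $I$, where $|I|\le n$. All parameters below depend only on $d$ and $n$, so deleting an index does not change them. We write $z_\sigma$ for the examples indexed by $\sigma$.

### A.1. Small Covers

We use the $\varepsilon$-net theorem [29] in the following form. For a set system of VC dimension at most $v\ge1$, with probability at least $1/2$, a sample of $O(v)$ independent draws hits every set of measure at least $1/2$. The next lemma is the duality argument of [14, 22], stated for random sets.

**Lemma 3.** *Let $\mathcal G$ be a family of sets of examples with VC and dual VC dimensions at most $v,v^*\ge1$. There are $s=O(v)$ and $m=O(v^*)$ with the following property. Let $E$ be a finite index set. For each $\sigma\subseteq E$ of size at most $s$, let $G_\sigma\in\mathcal G$ be a finitely supported random set that always contains $z_\sigma$. Then there are $\sigma_1,\dots,\sigma_m$ such that independent draws $G_{\sigma_1},\dots,G_{\sigma_m}$ cover $z_E$ with probability at least $1/2$.*

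*Proof.* Assume $E\ne\emptyset$. Given a distribution on $E$, apply the $\varepsilon$-net theorem to the complements of members of $\mathcal G$. This gives a $\sigma$ such that every member containing $z_\sigma$ has measure at least $1/2$.

By the finite minimax theorem, some distribution on $\sigma$ satisfies $\Pr(z_i\in G_\sigma)\ge1/2$ for all $i\in E$. Apply the $\varepsilon$-net theorem to the dual sets $\{G:z_i\in G\}$. Then $m$ independent draws cover $z_E$ with probability at least $1/2$. Fix the $\sigma_a$ by averaging. ∎

Let $C(h)=\{(x,y):h(x)=y\}$. These sets have VC dimension at most $d$. Any $j$ of them divide the examples into at most $2(j+1)^{d^*}$ cells, so their dual VC dimension is $O_d(1)$.

Now consider intersections of $M\ge2$ such sets. They have at most $(j+1)^{dM}$ traces on $j$ examples, and any $j$ of them determine at most $2(jM+1)^{d^*}$ cells. For this family, Lemma 3 therefore holds with
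$$s=O_d(M\log M),\qquad m=O_d(\log M).\tag3$$

### A.2. Committees

A list of hypotheses *covers* an index $i$ if at least one of them is correct on $z_i$.

Fix $\sigma\subseteq I$. For a sequence $\tau$ of $k$ indices or dummy symbols, form the $2^k$ hypotheses $\mathrm{ERM}(z_\sigma\cup z_T)$, where $T$ ranges over subsequences of $\tau$ and dummies are ignored. Call them the *list of $\tau$*. Apply Lemma 3 to the deterministic sets $C(\mathrm{ERM}(z_\sigma\cup z_T))$. It gives $k=O_d(1)$, independent of $\sigma$, such that
$$\text{every }U\subseteq I\text{ is covered by the list of at most }k\text{ of its own indices.}\tag4$$

Put $q=6k$ and $\theta(t)=t^{1-1/(2q)}$. Take $t_0$ dummy symbols, where $t_0$ is at least a sufficiently large constant depending on $d$. They ensure that no single index is likely to be selected.

Starting from $U=I$, repeat the following stage $r$ times.

1. Let $V$ consist of $U$ and the dummies, and put $t=|V|$.
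2. For $\tau\in V^k$, let $e(\tau)$ count the indices of $U$ not covered by its list.
3. Draw $\tau$ with probability proportional to $(\theta(t)+e(\tau))^{-q}$, and remove the covered indices from $U$.

The transcript $\omega$ is the sequence of drawn tuples, and $\nu_I^\sigma$ is its law. It uses at most $kr$ indices. It determines a *committee* of $M=2^kr$ hypotheses, all correct on $z_\sigma$.

**Lemma 4.** *There are $r=O_d(\lambda)$ and $C=O_d(1)$, independent of $t_0$, such that the following hold.*

*(a) The expected number of indices not covered by the committee is at most $t_0$.*

*(b) For $i\in I\setminus\sigma$, the transcripts possible on $I\setminus\{i\}$ are exactly those possible on $I$ that do not use $i$. For these transcripts,*
$$\left|\ln\frac{\nu^\sigma_{I\setminus\{i\}}(\omega)}{\nu^\sigma_I(\omega)}\right|\le a_i(\omega),$$
*where $\sum_i a_i(\omega)\le Cr$ and $0\le a_i(\omega)\le Cr/\sqrt{t_0}$.*

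*Proof.* (a) Consider one stage. Write $\theta=\theta(t)$, $\epsilon=\theta/t$ and $u=\lceil\epsilon^{-2}\rceil$. Since $t\ge t_0$ is large,
$$u\ge k,\qquad u^k(1-\epsilon)^{u-k}\le\tfrac12,\qquad 2u^k\le\epsilon^{-3k}.$$

Draw $u$ independent uniform elements of $V$. By (4), some $k$ positions form a tuple whose list covers all the indices drawn. For fixed positions, the probability that this happens while $e(\tau)>\theta$ is at most $(1-\epsilon)^{u-k}$. So, with probability at least $1/2$, some $k$ positions give $e(\tau)\le\theta$.

Each fixed choice of positions gives a uniform element of $V^k$. Hence the fraction of tuples with $e(\tau)\le\theta$ is at least $1/(2u^k)\ge\epsilon^{3k}$. By Lemma 2,
$$\mathbb E\,e(\tau)\le2\theta\epsilon^{-3k/q}=2t^{1-1/(4q)}\le\tfrac12t^\beta,\qquad\beta=1-\frac1{8q}.$$

If $t_0\ge n$, there is nothing to prove. Otherwise, let $T_j$ be the expected value of $|V|$ after $j$ stages. Then $T_0\le2n$, and Jensen's inequality gives
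$$T_{j+1}\le\tfrac12T_j^\beta+t_0\le\max\{T_j^\beta,2t_0\}.$$
Thus $T_j\le\max\{(2n)^{\beta^j},2t_0\}$. Choosing $r=O_d(\lambda)$ with $(2n)^{\beta^r}\le2$ proves (a).

(b) Along a transcript not using $i$, the uncovered sets in the two runs differ only by $i$. This proves the claim about possible transcripts. Stages with $i\notin U$ are identical, so consider a stage with $i\in U$.

Let $\chi_i(\tau)$ indicate that the list of $\tau$ does not cover $i$. Since $\theta(t-1)\ge(1-1/t)\theta(t)$, deleting $i$ increases the log-weight of a tuple not using $i$ by an amount between $0$ and
$$b_i(\tau)=2q\left(\frac1t+\frac{\chi_i(\tau)}{\theta+e(\tau)}\right).$$
We have $\sum_{i\in U}b_i\le4q$ and $b_i\le4q/\sqrt t\le1$.

Let $\delta_i$ be the probability that the drawn tuple uses $i$, so that $\sum_i\delta_i\le k$. Any two weights have ratio at most $(2t/\theta)^q=2^q\sqrt t$. Hence $\delta_i\le2^qk/\sqrt t\le1/2$.

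The normalizing constant is multiplied by a number in $[1-\delta_i,\,1+2\mathbb E b_i]$. The log-probability of the tuple therefore changes by at most
$$b_i(\tau)+2\delta_i+2\mathbb E b_i.$$
Each of these bounds is $O_d(t_0^{-1/2})$, and their sum over $i$ is at most $12q+2k$. Adding over the $r$ stages proves (b). ∎

### A.3. Proof

Take $s$ and $m$ from (3), with $M=2^kr$. Let $t_0$ be the larger of $\lceil Cmr\rceil^2$ and the constant required above. Set
$$p=\lceil\log\lambda\rceil+1,\qquad Q=psm,\qquad B=4(Q+4mt_0).$$
Then $Q=O_d(\lambda\log^3\lambda)$ and $B=O_d(\lambda^2\log^3\lambda)$.

**The learner.** Start from $g\equiv0$ and perform $\lambda+1$ rounds. In a round, let $E$ index the training errors of $g$. An outcome is a sequence $(\sigma_a,\omega_a)_{a=1}^m$, where $\sigma_a\subseteq E$ has size at most $s$ and $\omega_a$ is a possible transcript for $\sigma_a$. Give it mass
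$$\mu=\prod_{a=1}^m\nu_I^{\sigma_a}(\omega_a).$$

The outcome defines a classifier $g'$. At a point $x$, it follows the first committee that is unanimous at $x$. If there is none, it returns $g(x)$. Draw an outcome with probability proportional to $\mu\cdot(Q+e(g'))^{-Q}$, where $e(g')$ counts training errors, and replace $g$ by $g'$.

After the last round, change $g$ to the correct label at each training point where it still errs. By realizability, the result is consistent.

**Remaining errors.** Each $\nu_I^\sigma$ is a probability distribution, so the total mass in a round is at most $(|E|+1)^{sm}$.

Let $G_\sigma$ be the set of examples on which a committee drawn from $\nu_I^\sigma$ is unanimously correct. It is an intersection of $M$ sets $C(h)$ and contains $z_\sigma$. By Lemma 3, for some $\sigma_1,\dots,\sigma_m$ these sets cover $z_E$ with probability at least $1/2$. By Lemma 4(a) and Markov's inequality, with probability at least $3/4$ the numbers of indices left uncovered by the $m$ committees sum to at most $4mt_0$.

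Suppose both events occur. Every error of $g$ then has a unanimous committee. So $g'$ can err on a training example only if some committee is unanimously wrong there, which means that this committee does not cover it. Consequently,
$$\mu\{e(g')\le4mt_0\}\ge\tfrac14.$$
Lemma 2 now gives $1+\mathbb E\,e(g')\le B(|E|+1)^{1/p}$. Iterating with Jensen's inequality, the final error set satisfies
$$\mathbb E|E_{\rm final}|\le B^{p/(p-1)}(n+1)^{p^{-\lambda-1}}=O_d(B).\tag5$$
Here we used $p\ge2$, $p-1\ge\log\lambda$ and $B=O_d(\lambda^3)$.

**Sensitivity.** Fix the classifier $g$ entering a round. An outcome uses at most $m(s+kr)$ indices. The outcomes available after deleting $i$ are exactly those not using $i$.

By Lemma 4(b) and (1), deleting $i$ changes the log-weight of such an outcome by at most $Cmr/\sqrt{t_0}+1\le2$. These changes sum over $i$ to at most $Cmr+Q$. Lemma 1 bounds the total sensitivity of the round, for every $g$, by
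$$m(s+kr)+5(Cmr+Q)=O_d(\lambda\log^3\lambda).\tag6$$

For each $i$, couple the runs on $I$ and $I\setminus\{i\}$ maximally in each round for as long as their classifiers agree. The probability that they first disagree in a given round is at most the expected total variation distance for that round, with $g$ drawn from the run on $I$. If they agree throughout, the final correction can separate them only when $i\in E_{\rm final}$.

Summing over $i$, the total sensitivity is at most $\lambda+1$ times (6), plus (5). This is $O_d(\lambda^2\log^3\lambda)$. Proposition 1 completes the proof. ∎

## Appendix B. Proof of Theorem 4

### B.1. Bounded Selection Procedures

Treat the sample as a set. A *query* specifies a collection of admissible tuples of examples and a linear order on these tuples. Both may depend on earlier answers, but not otherwise on the sample. The answer is the least admissible tuple in the sample, or "none". When we optimize a quantity over tuples, we break ties by a fixed order.

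A *bounded procedure* makes a bounded number of queries about tuples of bounded length. It computes its output from the answers alone.

Deleting examples that occur in no answer leaves every answer unchanged. In particular, the output can be recovered by running the procedure on the examples that do occur. A bounded procedure that outputs a consistent classifier is therefore a stable compression scheme of bounded size.

The same notion applies to a family of sets indexed by tuples of examples of bounded length. We first show that the Gyárfás–Lehel theorem [24] can be realized by such a procedure. An interval in a linear order means a convex subset.

**Lemma 5.** *For all $c,b\ge1$ there is a bounded procedure with the following property. Its input is a finite family of nonempty subsets of a linear order, each a union of at most $c$ intervals, with no $b$ pairwise disjoint members. It returns $O_{c,b}(1)$ points from their union that meet every member.*

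*Proof.* First consider pairwise intersecting intervals. Query one with the largest set of points strictly below it, and one with the smallest downward closure. Their intersection is nonempty and is contained in every member. A fixed choice of a point from it pierces the family.

For the general case, we induct on $c$. Members with fewer than $c$ components are handled by induction, so assume that all have exactly $c$. Call the leftmost component of a member its *head*, and the rest its *tail*. Put $g=2cb$. Let $t=1$ if $c=1$, and $t=(c+1)g^2+1$ otherwise.

Start with $D_0=\emptyset$. At step $a$, a $t$-tuple is admissible if its heads avoid $D_{a-1}$ and its tails are pairwise disjoint. Query an admissible tuple that minimizes the downward closure of the union of its heads. Call this tuple $G_a$ and this closure $D_a$. Stop if the answer is "none".

*Fewer than $g$ tuples are found.* Suppose that $G_1,\dots,G_g$ are found. The heads of $G_a$ lie in $R_a=D_a\setminus D_{a-1}$, and these regions are disjoint. For $c=1$ this already gives $g\ge b$ disjoint members, a contradiction.

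For $c\ge2$, choose one member uniformly from each $G_a$, independently. An interval *straddles* $D_j$ if it meets both $D_j$ and its complement. Two disjoint intervals cannot straddle the same $D_j$. Hence the probability that some chosen tail has a component straddling some $D_j$ is at most $g^2/t$.

Two systems of at most $ct$ disjoint intervals have at most $2ct$ intersecting pairs. Hence the probability that some two chosen tails intersect is at most $\binom g2\cdot2c/t\le cg^2/t$.

These probabilities sum to less than one. So there is a choice with disjoint tails, each meeting at most $c-1$ of the regions. Its heads are disjoint as well. Two chosen members can then intersect only if the tail of one meets the region of the other. Their intersection graph has at most $(c-1)g$ edges. By Turán's theorem it has an independent set of size at least $g/(2c-1)\ge b$, again a contradiction.

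*Piercing the family.* For each member, let $a$ be the first index such that its head meets $D_a$. If there is none, let $a$ be the step at which the procedure stopped. For each $a$, divide the members into two classes.

- The head meets $D_a$ and its downward closure contains $D_a$. Each such head contains a nonempty final segment of $D_a$. These heads intersect pairwise, so one point pierces them.
- The downward closure of the head is strictly contained in $D_a$, or $a$ is the stopping step. No $t$ such members have disjoint tails, by the minimality of $D_a$ or by the answer "none". If $c=1$, this class is empty. Otherwise, pierce its tails by induction with parameters $(c-1,t)$.

There are at most $2g$ classes, and membership in each is determined by the earlier answers. The procedure is therefore bounded. ∎

### B.2. Proof

For each pair of oppositely labeled sample examples, form the *constraint* consisting of all $w\in\mathcal W$ for which $h_w$ is correct on both. By realizability, the constraints have a common point. If there are no constraints, put $A_D=\emptyset$ and go directly to the last step.

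Otherwise, we construct sets $A_j\subseteq\mathbb R^j$ of bounded size, for $j=0,\dots,D$, with the following invariant.

> Any $2^{D-j}$ constraints, with repetitions allowed, have a common point whose first $j$ coordinates form an element of $A_j$.

The set $A_0$ consisting of the empty sequence satisfies it. Given $A_j$ with $j<D$, order $A_j\times\mathbb R$ lexicographically. For each tuple $T$ of $2^{D-j-1}$ constraints, define
$$\Pi_T=\{(a,u)\in A_j\times\mathbb R:\ (a,u)\text{ extends to a common point of }T\}.$$

For each $a$, the corresponding set of $u$ belongs to a fixed definable family, whose parameters are $a$ and the examples in $T$. Thus $\Pi_T$ is a union of a bounded number of intervals. By the invariant, the sets $\Pi_T$ are nonempty and intersect pairwise. Lemma 5 with $b=2$ selects a bounded set $A_{j+1}$ meeting all of them, which is the invariant for $j+1$. At the end, $A_D\subseteq\mathcal W$ meets every constraint.

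For the last step, divide $\mathcal X$ into at most $2^{|A_D|}$ cells according to the vector $(h_w(x))_{w\in A_D}$. Oppositely labeled sample examples lie in different cells. Query the least sample example in each cell, and predict its label throughout that cell. Predict zero on cells containing no example.

This is a bounded procedure with a consistent output, so it is a stable compression scheme of some size $K_{\mathcal H}$. Its total sensitivity is at most $K_{\mathcal H}$, and Proposition 1 gives the stated bounds. ∎

## References

[1] R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. IEEE S&P, 2017.

[2] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[3] S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. IEEE CSF, 2018.

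[4] G. Del Grosso, G. Pichler, C. Palamidessi, P. Piantanida. Bounding information leakage in machine learning. Neurocomputing, 2023.

[5] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[6] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni, D. M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.

[7] A. da Cunha, K. G. Larsen, M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. ALT, 2025.

[8] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[9] S. Hanneke, A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. ALT, 2021.

[10] P. Assouad. Densité et dimension. Annales de l'Institut Fourier, 1983.

[11] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. ICML, 2024.

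[12] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[13] H. R. Johnson, M. C. Laskowski. Compression schemes, stable definable families, and o-minimal structures. Discrete & Computational Geometry, 2010.

[14] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. Journal of the ACM, 2016.

[15] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT, 2016.

[16] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[17] S. Hanneke, J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

[18] M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. IEEE ITW, 2016.

[19] N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. SODA, 2021.

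[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[21] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS, 2020.

[22] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. Discrete & Computational Geometry, 2004.

[23] R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.

[24] A. Gyárfás, J. Lehel. A Helly-type problem in trees. In Combinatorial Theory and Its Applications, North-Holland, 1970.

[25] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC, 2021.

[26] L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

[27] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

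[28] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. Journal of the AMS, 1996.

[29] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete & Computational Geometry, 1987.
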